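\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cM{\mathcal M}
\def\cU{\mathcal U}
\def\cE{\mathcal E}
\def\one{\mathbf 1}
\def\Id{\mathrm{Id}}
\def\bPhi{\overline\Phi}
\def\hK{\widehat K}
\DeclareMathOperator{\re}{Re}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{The missing factor in the martingale minimax inequality\\
for reversible Markov chains in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cerf's inequality bounds by $e^{-nI}$ the probability that the empirical measure of a Markov chain lies in a closed convex set, after an infimum over the starting point. We ask for the best bound that depends on the exponent alone, for Feller chains on a compact space. In discrete time it is $e^{-nI}$, even for reversible chains. In continuous time it is $e^{-tI}$ if non-reversible chains are allowed. For reversible chains in continuous time, we prove the bound $4000\,(tI)^{-1/2}e^{-tI}$ and we show that its order is optimal: up to a universal constant, the best bound is the Gaussian tail at $\sqrt{2tI}$. After integration over time, the Gaussian bound holds with constant one. The gain is lost if the infimum is replaced by a stationary start.
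\end{abstract}

For sums of independent random variables, the Chernoff bound typically exceeds the true probability by a factor of the order of the square root of the exponent. Bahadur and Ranga Rao \cite{BR} identified this factor asymptotically, and Talagrand \cite{TA} restored it in Hoeffding's inequalities. Zubkov and Serov \cite{ZS} compared the binomial law with the Gaussian tail evaluated at the square root of twice the exponent. For Markov chains, Kontoyiannis and Meyn \cite{KM} obtained the factor asymptotically, for a fixed chain and a fixed observable, under ergodicity assumptions. The finite-time inequalities of Wu \cite{WU}, Lezaud \cite{LE}, Le\'on and Perron \cite{LP}, and Moulos and Anantharam \cite{MA} have prefactors that do not decay with time; see \cite{KA} for a recent treatment. Cerf \cite{CE}, extending an estimate from his work with Berestycki \cite{BC}, proved an inequality for convex sets with the rate of Donsker and Varadhan \cite{DV} and prefactor one. It is the Markovian counterpart of an inequality of Csisz\'ar \cite{CS}. It needs no mixing assumption, but it involves an infimum over the starting point, which \cite{CE} regards as a drawback.

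We show that this infimum can also be an advantage. For a reversible chain in continuous time, it provides the whole missing factor, with a universal constant. No spectral gap is assumed, and neither the size of the state space nor the shape of the convex set enters the bound. We know of no earlier inequality of this kind. We then give examples showing that the factor cannot be improved, and that nothing is gained if one gives up reversibility, continuous time, or the infimum. The proof starts with the martingale and minimax argument of \cite{CE}. It continues with the Wiener--Hopf factorization of a Markov chain \cite{BRW,RO}, which becomes an orthogonal decomposition in the reversible case.

\head{The model.}
Let $X$ be a compact metric space and let $Q$ be a Markov kernel on $X$ which maps continuous functions to continuous functions. We write $\cM(X)$ for the set of Borel probability measures on $X$, with the weak topology, and $\cU$ for the set of positive continuous functions on $X$. Throughout, $C$ is a non-empty closed convex subset of $\cM(X)$. For the chain $(Z_n)_{n\geq0}$ with kernel $Q$, the corollary of \cite{CE} states that
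\begin{equation}\label{disc}
\inf_{x\in X}P_x\Big(\frac1n\sum_{k=0}^{n-1}\delta_{Z_k}\in C\Big)\leq e^{-nI^{\rm d}(C)},
\qquad
I^{\rm d}(C)=\inf_{\mu\in C}\,\sup_{u\in\cU}\int\ln\frac{u}{Qu}\,d\mu\,.
\end{equation}
Let $(X_t)_{t\geq0}$ be the same chain with its steps taken at the times of an independent Poisson process of rate one. Its local time and its Donsker--Varadhan functional are
$$
L_t=\int_0^t\delta_{X_s}\,ds\,,\qquad
I(\mu)=\sup_{u\in\cU}\int\Big(1-\frac{Qu}{u}\Big)\,d\mu\,,
$$
and we set $I(C)=\inf_{\mu\in C}I(\mu)$. The argument of \cite{CE}, recalled below, gives
\begin{equation}\label{cont}
\forall t>0\qquad\inf_{x\in X}P_x\Big(\frac1tL_t\in C\Big)\leq e^{-tI(C)}\,.
\end{equation}
Every continuous-time chain on a finite set fits this model after a linear change of time, which does not affect the product $tI(C)$. The chain is called reversible if there is a probability measure $m$ such that $m(dx)Q(x,dy)$ is symmetric. Here is the main result.

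\begin{theorem}\label{main}
Suppose that the chain $(X_t)_{t\geq0}$ is reversible. For any closed convex set $C$ with $I(C)>0$,
$$
\forall t>0\qquad
\inf_{x\in X}P_x\Big(\frac1tL_t\in C\Big)\leq\frac{4000}{\sqrt{tI(C)}}\,e^{-tI(C)}\,.
$$
\end{theorem}

\noindent
We have not tried to optimize the constant. After integration over time, we obtain the exact one. Let $\Phi$ be the standard Gaussian distribution function and let $\bPhi=1-\Phi$.

\begin{theorem}\label{integ}
Suppose that the chain $(X_t)_{t\geq0}$ is reversible. For any closed convex set $C$ and any $\beta$ such that $0\leq\beta<I(C)$,
$$
\inf_{x\in X}\int_0^\infty e^{\beta t}P_x\Big(\frac1tL_t\in C\Big)\,dt
\leq\int_0^\infty e^{\beta t}\,\bPhi\big(\sqrt{2tI(C)}\big)\,dt\,.
$$
\end{theorem}

\noindent
For $\beta=0$, the right side is $1/(4I(C))$. It bounds the expected total time that the empirical measure spends in $C$, from the best starting point. The integral of the right side of \eqref{cont} is four times larger. The next proposition shows how far these results can go.

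\begin{proposition*}
Let $r>0$ and $\varepsilon>0$. There are irreducible chains and closed convex sets $C$ with the following properties.
\begin{itemize}
\item[\rm(a)] A reversible two-state chain and a time $t$ with $tI(C)=r$ and
$\min_xP_x(L_t/t\in C)\geq\bPhi(\sqrt{2r})-\varepsilon$. Moreover, for any prescribed value of $\beta/I(C)$ in $[0,1)$, such chains make the ratio of the two sides in Theorem~\ref{integ} arbitrarily close to one.
\item[\rm(b)] For any even $n\geq2$, a reversible two-state chain in discrete time with $nI^{\rm d}(C)=r$ and equality in \eqref{disc}.
\item[\rm(c)] A finite non-reversible chain and a time $t$ with $tI(C)\geq r$ and
$\min_xP_x(L_t/t\in C)\geq e^{-r}-\varepsilon$.
\item[\rm(d)] A reversible two-state chain and a time $t$ with $tI(C)=r$ and
$P_m(L_t/t\in C)\geq e^{-r}-\varepsilon$, where $m$ is the stationary law.
\item[\rm(e)] A reversible four-state chain and a time $t$ with $I(C)>0$ and
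$\min_xP_x(L_t/t\in C)>1/2$.
\end{itemize}
\end{proposition*}

\noindent
By (b) and (c), no function of the exponent smaller than the exponential can be used in \eqref{disc}, or in \eqref{cont} for general chains. By (d), the gain in Theorem~\ref{main} comes from the infimum. By (e), the inequality of Theorem~\ref{integ} does not hold at each fixed time. Since $\bPhi(\sqrt{2r})\sim e^{-r}/\sqrt{4\pi r}$ as $r\to\infty$, we deduce the following from \eqref{cont}, Theorem~\ref{main}, (a) and (e).

\begin{corollary*}
Let $\Psi(r)$ be the supremum of $\inf_xP_x(L_t/t\in C)$ over all reversible chains of the model, all closed convex sets $C$ and all times $t$ such that $tI(C)\geq r$. There is a universal constant $c$ such that
$$
\forall r>0\qquad\bPhi(\sqrt{2r})\leq\Psi(r)\leq c\,\bPhi(\sqrt{2r})\,,
$$
and one cannot take $c=1$.
\end{corollary*}

\noindent
We do not determine the best $c$. We also leave open whether Theorem~\ref{main} has a discrete-time version for lazy reversible chains, a class which excludes example (b).

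The theorem of \cite{CE} also covers a chain on a non-compact space, observed only while it is in a compact set $Y$. The supremum defining the rate is then restricted to functions $u$ that are superharmonic outside $Y$. Our theorems apply in this form to an irreducible, recurrent, reversible chain on a countable set, in continuous time, with $Y$ finite and the infimum taken over $Y$. Indeed, the observed chain is driven by the first return kernel $Q_Y$, which is reversible. Optional stopping gives $Qu\geq Q_Yu$ on $Y$, so the restricted functional is at most the functional of $Q_Y$.

Recurrence is needed here. Take the simple random walk on $\Z^3$, with return probability $\rho$, and $Y=\{0\}$. The function $u(x)=P_x(\text{hit }0)+\varepsilon$, with $\varepsilon\to0$, shows that the rate is at least $1-\rho$. Yet from the origin or any of its neighbours, the walk spends a time at least $t$ in $Y$ with probability at least $\rho\,e^{-(1-\rho)t}$.

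\head{Reduction to a half-space.}
This first step is taken from \cite{CE}. Fix $0<J<I(C)$. The map
$$
(\phi,\mu)\mapsto\iint\big(1-e^{\phi(y)-\phi(x)}\big)\,Q(x,dy)\,\mu(dx)
$$
is concave in the continuous function $\phi$. It is affine and continuous in $\mu$, which ranges over the compact convex set $C$. By the minimax theorem \cite{FA}, the supremum over $\phi$ commutes with the infimum over $\mu$. Hence there is $u\in\cU$ such that the function $V=1-Qu/u$ satisfies $\mu(V)\geq J$ for all $\mu\in C$, and so
\begin{equation}\label{half}
\Big\{\frac1tL_t\in C\Big\}\subset\Big\{\int_0^t\big(V(X_s)-J\big)\,ds\geq0\Big\}\,.
\end{equation}
It suffices to prove our inequalities for the event on the right, with $J$ in place of $I(C)$, and then to let $J$ increase to $I(C)$. The process $u(X_t)\exp\int_0^tV(X_s)\,ds$ is a martingale. Starting it at a minimum of $u$ and applying Markov's inequality, we get \eqref{cont}.

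From now on, the chain is reversible with respect to $m$. We work in $L^2(m)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we denote by $\one$ the constant function. For real $f$, we set
\begin{align}
\cE(f)&=\langle f,(\Id-Q)f\rangle=\frac12\iint\big(f(x)-f(y)\big)^2\,m(dx)Q(x,dy)\,,\nonumber\\
\cE_u(f)&=\cE(f)-m(Vf^2)=\frac12\iint\Big(\sqrt{\tfrac{u(y)}{u(x)}}\,f(x)-\sqrt{\tfrac{u(x)}{u(y)}}\,f(y)\Big)^2m(dx)Q(x,dy)\,.\label{ground}
\end{align}
The last equality follows by expanding the square. In particular $\cE_u\geq0$.

In both proofs, we shall choose a positive multiple $W$ of $V-J$ and a number $\beta>0$ such that the bounded self-adjoint operator
$$M=\Id-Q-W-\beta\,\Id$$
is bounded below by a positive constant. Here $W$ acts by multiplication. We put $S_t=\int_0^tW(X_s)\,ds$, so that the event on the right of \eqref{half} is $\{S_t\geq0\}$. The Feynman--Kac formula reads
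\begin{equation}\label{fk}
\forall s\in\R\qquad e^{-t(M-isW)}\one\,(x)=e^{\beta t}E_x\big(e^{(1+is)S_t}\big)\,.
\end{equation}
We introduce the equivalent scalar product $\langle f,g\rangle_M=\langle f,Mg\rangle$ and the operator $\Theta=M^{-1}W$. Since $\langle f,\Theta g\rangle_M=\langle f,Wg\rangle$, this operator is self-adjoint for $\langle\cdot,\cdot\rangle_M$, and functions of $\Theta$ are understood in this sense. This is a classical device for forward--backward equations, see Beals \cite{BE}. We have
\begin{equation}\label{res}
(M-isW)^{-1}=(\Id-is\Theta)^{-1}M^{-1}\,,\qquad M\one=-W-\beta\one\,.
\end{equation}

\head{The integrated inequality.}
We begin with Theorem~\ref{integ}, whose proof shows the mechanism most simply. The case $\beta=0$ follows by letting $\beta$ decrease to $0$. So we take $0<\beta<J$ and $W=V-J$. Then $M\geq(J-\beta)\Id$, by \eqref{ground}.

For a bounded Borel function $\varphi$ on $\R$, let $\widetilde\varphi(\vartheta)=\int_0^\infty\varphi(\vartheta y)e^{-y}dy$. We claim that, for $m$-almost every $x$,
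\begin{equation}\label{wh}
\int_0^\infty e^{\beta t}E_x\big(e^{S_t}\varphi(S_t)\big)\,dt=\widetilde\varphi(\Theta)M^{-1}\one\,(x)\,.
\end{equation}
Indeed, once tested against a real function of $L^2(m)$, each side is the integral of $\varphi$ with respect to a finite signed measure. For $\varphi(y)=e^{isy}$, we have $\widetilde\varphi(\vartheta)=1/(1-is\vartheta)$, and the two sides agree by \eqref{fk} and \eqref{res}. So the two measures have the same Fourier transform, and they coincide.

We apply \eqref{wh} with $\varphi(y)=e^{-y}1_{\{y\geq0\}}$, for which $\widetilde\varphi(\vartheta)=1_{\{\vartheta\geq0\}}/(1+\vartheta)$. Let
$$F(x)=\int_0^\infty e^{\beta t}P_x(S_t\geq0)\,dt\,,$$
and let $\Pi$ be the spectral projection of $\Theta$ on $[0,\infty)$. By \eqref{res}, $\beta M^{-1}\one=-(\Id+\Theta)\one$. Therefore
$$
\beta F=-\Pi\one\,,\qquad\one+\beta F=(\Id-\Pi)\one\,.
$$
These two functions lie in complementary spectral subspaces of $\Theta$, so that
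$$
\langle F,M(\one+\beta F)\rangle=0\,,\qquad\langle F,W(\one+\beta F)\rangle=0\,.
$$
We set $f=\sqrt{F(1+\beta F)}$. The second identity says that $m(Wf^2)=0$. The sum of the two identities gives $\beta\cE(F)=\beta\|f\|^2$. Using $\cE_u(f)\geq0$, we obtain
\begin{equation}\label{hardy}
\cE(f)\geq m(Vf^2)=J\|f\|^2=J\,\cE(F)\,.
\end{equation}
The infimum over the starting point enters now. Let $a=\inf_xF(x)$. We may suppose that $a>0$, and then $\cE(F)=\|f\|^2>0$. The square of the derivative of $y\mapsto\sqrt{y(1+\beta y)}$ is $\beta+1/(4y(1+\beta y))$, which is decreasing. Hence
$$
\cE(f)\leq\Big(\beta+\frac1{4a(1+\beta a)}\Big)\cE(F)\,.
$$
Comparing with \eqref{hardy}, we find $4a(1+\beta a)(J-\beta)\leq1$, that is,
$$
a\leq\frac1{2\beta}\Big(\sqrt{\frac{J}{J-\beta}}-1\Big)=\int_0^\infty e^{\beta t}\,\bPhi(\sqrt{2tJ})\,dt\,.
$$
To check the last equality, write $\bPhi(\sqrt{2tJ})=\frac12P(G^2>2tJ)$, with $G$ a standard Gaussian variable. Theorem~\ref{integ} is proved.

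\head{The inequality at a fixed time.}
Example (e) shows that we cannot simply remove the integral. Instead, we shall compare the fixed-time quantity with the integrated one in a suitable norm. The norm has to be strong enough to exploit a pointwise lower bound.

Fix $t>0$ and let $r=tJ$. If $r\leq10^6$, Theorem~\ref{main} follows from \eqref{cont}, so we assume that $r>10^6$. We choose
$$
W=\Big(1-\frac1r\Big)(V-J)\,,\qquad\beta=\frac{r-2}t\,.
$$
With this choice,
\begin{equation}\label{mform}
\|f\|_M^2=\frac1r\,\cE(f)+\Big(1-\frac1r\Big)\cE_u(f)+\frac1t\,\|f\|^2\,.
\end{equation}
In particular, $M\geq\Id/t$ and $\cE(f)\leq r\|f\|_M^2$. Let $\omega(ds)=ds/(\pi(1+s^2))$ be the Cauchy law. We define
$$
K_\tau=\int_\R e^{-\tau(M-isW)}\,\omega(ds)\quad(\tau\geq0)\,,\qquad
\Gamma=\int_0^\infty K_\tau\,d\tau\,.
$$
The integrals converge because $\|e^{-\tau(M-isW)}\|\leq e^{-\tau/t}$. By \eqref{fk},
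\begin{equation}\label{pos}
K_\tau\one\,(x)=e^{\beta\tau}E_x\big(e^{S_\tau-|S_\tau|}\big)\geq e^{\beta\tau}P_x(S_\tau\geq0)\,.
\end{equation}
Since $\int(1-is\vartheta)^{-1}\omega(ds)=1/(1+|\vartheta|)$ for real $\vartheta$, formula \eqref{res} gives
$$
\Gamma=T^{-1}M^{-1}\,,\qquad\text{where }T=\Id+|\Theta|\,.
$$
Thus $\Gamma$ is self-adjoint, positive and invertible on $L^2(m)$. The norm we need is
$$
\|g\|_*^2=\langle g,\Gamma^{-1}g\rangle=\langle g,Tg\rangle_M\geq\|g\|_M^2\,.
$$
The factor $\sqrt r$ in the theorem comes from the constant $D=1+2\sqrt r$ of the next lemma.

\begin{lemma}\label{lip}
If $\chi:\R\to\R$ is $1$-Lipschitz and $\chi(0)=0$, then $\|\chi(f)\|_M\leq D\|f\|_M$ for every real $f\in L^2(m)$.
\end{lemma}

\noindent
To prove it, let $a,b\in\R$ and $\rho\geq1$. From $\rho a-b/\rho=(\rho-1/\rho)a+(a-b)/\rho$, we get
$$
\big|\rho\chi(a)-\chi(b)/\rho\big|\leq(\rho-1/\rho)|a|+|a-b|\leq\big|\rho a-b/\rho\big|+2|a-b|\,.
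$$
Exchanging $a$ and $b$, we see that the inequality between the outer terms also holds for $0<\rho\leq1$. By \eqref{ground} and Minkowski's inequality,
$$\sqrt{\cE_u(\chi(f))}\leq\sqrt{\cE_u(f)}+2\sqrt{\cE(f)}\,.$$
The two other terms in \eqref{mform} do not increase when $f$ is replaced by $\chi(f)$. The triangle inequality in $\R^3$ then yields $\|\chi(f)\|_M\leq\|f\|_M+2\sqrt{\cE(f)}\leq D\|f\|_M$, as required.

The second lemma replaces the last step of the proof of Theorem~\ref{integ}.

\begin{lemma}\label{cap}
Let $\eta>0$ and let $g\in L^2(m)$ be such that $g\geq\eta$ almost everywhere. Then
$$\eta\,\beta\,m(g)\leq3D\,\|g\|_*^2\,.$$
\end{lemma}

\noindent
We start from the identity
\begin{equation}\label{split}
\beta\,m(g)=-\langle\one,g\rangle_M-m(Wg)\,,
\end{equation}
which follows from \eqref{res}. Lemma~\ref{lip} with $\chi(y)=\min(|y|,\eta)$ gives $\eta\|\one\|_M\leq D\|g\|_M$, whence
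\begin{equation}\label{first}
\eta\,|\langle\one,g\rangle_M|\leq D\|g\|_*^2\,.
\end{equation}
For the second term, we join $g$ to $0$ by a curve, as in the usual proofs of trace inequalities. For $a\geq0$, let $g_a=\exp(-aT^{-1})g$. The operator $T$ is bounded and $T\geq\Id$ for $\langle\cdot,\cdot\rangle_M$. So $g_a\to0$ as $a\to\infty$, and
$$
\int_0^\infty\|g_a\|_M^2\,da=\frac12\langle g,Tg\rangle_M=\frac12\|g\|_*^2\,.
$$
Let $\Xi$ be the function equal to $0$ on $(-\infty,0]$, to $2y^2-y^3/\eta$ on $[0,\eta]$, and to $\eta y$ on $[\eta,\infty)$. It is of class $C^1$, its derivative is $4$-Lipschitz, and $\Xi'(0)=0$. The functional $f\mapsto m(W\Xi(f))$ is therefore continuously differentiable on the real space $L^2(m)$, and
$$
\frac d{da}\,m\big(W\Xi(g_a)\big)=-\big\langle\Xi'(g_a),WT^{-1}g_a\big\rangle
=-\big\langle\Xi'(g_a),\Theta T^{-1}g_a\big\rangle_M\,.
$$
The operator $\Theta T^{-1}$ is a contraction for $\|\cdot\|_M$. By Lemma~\ref{lip} applied to $\Xi'/4$, the derivative above is at most $4D\|g_a\|_M^2$ in absolute value. We integrate over $a$ and we use $\Xi(g)=\eta g$ to obtain
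$$\eta\,|m(Wg)|\leq2D\|g\|_*^2\,.$$
Together with \eqref{split} and \eqref{first}, this proves Lemma~\ref{cap}.

The third lemma compares the fixed time with the integral. It uses only that $M$ and $W$ are bounded and self-adjoint, and that $M\geq\Id/t$.

\begin{lemma}\label{ana}
We have $\|\Gamma^{-1/2}K_t\Gamma^{-1/2}\|\leq21/t$.
\end{lemma}

\noindent
We shall invert a Laplace transform along a contour entering the left half-plane, as one does for analytic semigroups. For $z>0$, we have
$$
\hK(z)=\int_0^\infty e^{-z\tau}K_\tau\,d\tau=\frac1\pi\int_\R(z+M-isW)^{-1}\frac{ds}{1+s^2}\,.
$$
Let $|\phi|<\pi/2$, $s\in e^{i\phi}\R$ and $\re(e^{-i\phi}z)>0$. The real part of the operator $e^{-i\phi}(z+M-isW)$ is at least $\re(e^{-i\phi}z)$, so its inverse exists and has norm at most $1/\re(e^{-i\phi}z)$. The integral over the line $e^{i\phi}\R$ is thus a holomorphic function of $z$ in the half-plane $\re(e^{-i\phi}z)>0$. For $z>0$, it does not depend on $\phi$, by Cauchy's theorem. These functions therefore define a holomorphic extension of $\hK$ to $\mathbb C\setminus(-\infty,0]$.

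Now let $z=|z|e^{2i\phi}$ with $z\neq0$ and $|\phi|\leq\pi/3$. We integrate over $e^{i\phi}\R$ and we set $B=e^{-i\phi}(z+M)$. This gives
\begin{equation}\label{rot}
\hK(z)=\frac1\pi\int_\R(B-isW)^{-1}\frac{ds}{1+e^{2i\phi}s^2}
=\frac1\pi\int_\R\big(B+s^2WB^{-1}W\big)^{-1}\frac{ds}{1+e^{2i\phi}s^2}\,.
\end{equation}
For the second equality, we have averaged over $s$ and $-s$, using
$$
\tfrac12\big((B-isW)^{-1}+(B+isW)^{-1}\big)=\big((B-isW)B^{-1}(B+isW)\big)^{-1}\,.
$$
The same averaging, with $B=M$, shows that
$$
\Gamma=\int_\R A_s^{-1}\,\omega(ds)\,,\qquad\text{where }A_s=M+s^2WM^{-1}W\,.
$$
We have $\re B=\cos\phi\,(|z|+M)$ and $|1+e^{2i\phi}s^2|\geq\cos\phi\,(1+s^2)$, with $\cos\phi\geq1/2$. The first formula in \eqref{rot} gives $\|\hK(z)\|\leq4/|z|$. Next, for $y$ in the spectrum of $M$, we have $y\geq1/t$, whence
$$
\re\frac{e^{i\phi}}{z+y}=\frac{\cos\phi\,(|z|+y)}{|z+y|^2}\geq\frac{\cos\phi}{(1+t|z|)\,y}\,.
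$$
It follows that
$$
\re\big(B+s^2WB^{-1}W\big)\geq\frac{\cos\phi}{1+t|z|}\,A_s\,.
$$
If an operator $H$ satisfies $\re H\geq cA_s$ with $c>0$, then $A_s^{-1/2}HA_s^{-1/2}$ has an inverse of norm at most $1/c$, and so
$|\langle f,H^{-1}g\rangle|\leq c^{-1}\|A_s^{-1/2}f\|\,\|A_s^{-1/2}g\|$.
We insert this bound in the second formula of \eqref{rot} and we apply the Cauchy--Schwarz inequality in $s$. We obtain
\begin{equation}\label{sect}
|\langle f,\hK(z)g\rangle|\leq4\,(1+t|z|)\,\|\Gamma^{1/2}f\|\,\|\Gamma^{1/2}g\|
\qquad\text{for }|\arg z|\leq2\pi/3\,.
\end{equation}
Let $\gamma$ be the contour, oriented upwards, made of the two rays $\{\arg z=\pm2\pi/3,\ |z|\geq1/t\}$ and the arc $\{|z|=1/t,\ |\arg z|\leq2\pi/3\}$. Then
$$
\forall\tau>0\qquad K_\tau=\frac1{2\pi i}\int_\gamma e^{z\tau}\hK(z)\,dz\,.
$$
Indeed, both sides are continuous in $\tau$. Since $\|\hK(z)\|\leq4/|z|$, the theorems of Fubini and Cauchy show that the Laplace transform of the right side at any $\zeta>1/t$ is
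$(2\pi i)^{-1}\int_\gamma\hK(z)(\zeta-z)^{-1}dz=\hK(\zeta)$.
Taking $\tau=t$ and using \eqref{sect}, we conclude that
$$
t\,\|\Gamma^{-1/2}K_t\Gamma^{-1/2}\|\leq\frac1{2\pi}\Big(\frac{4\pi}3\cdot8e+8\int_1^\infty(1+y)e^{-y/2}dy\Big)
=\frac{16e}3+\frac{32}{\pi\sqrt e}\leq21\,.
$$
This proves Lemma~\ref{ana}.

We can now finish the proof of Theorem~\ref{main}. Let
$$
\eta=e^{r-2}\inf_{x\in X}P_x(S_t\geq0)\,,\qquad g=K_t\one+\frac{21}t\,\Gamma\one\,,\qquad
\sigma=\|\Gamma^{1/2}\one\|>0\,.
$$
We may suppose that $\eta>0$. By \eqref{pos}, we have $K_t\one\geq\eta$ and $\Gamma\one\geq0$. Hence $g\geq\eta$ and $m(g)\geq21\sigma^2/t$. On the other hand, $\|\Gamma\one\|_*=\sigma$, and $\|K_t\one\|_*\leq21\sigma/t$ by Lemma~\ref{ana}. Thus $\|g\|_*\leq42\sigma/t$. Lemma~\ref{cap} yields
$$
\eta\,\beta\,\frac{21\sigma^2}t\leq3D\Big(\frac{42\sigma}t\Big)^2\,.
$$
The unknown quantity $\sigma$ cancels, and we are left with $\eta\leq252D/(\beta t)$. Since $r>10^6$, this gives
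$$
\inf_{x\in X}P_x(S_t\geq0)\leq252\,e^2\,\frac{1+2\sqrt r}{r-2}\,e^{-r}\leq\frac{4000}{\sqrt r}\,e^{-r}\,.
$$
In view of \eqref{half}, Theorem~\ref{main} follows.

\head{The examples.}
It remains to prove the proposition.

\smallskip
(a) Let $X=\{-1,1\}$ and $Q(x,-x)=1$. Then $I(\mu)=1-2\sqrt{\mu(1)\mu(-1)}$. For $0<\delta<1$, the set $C=\{\mu:\mu(1)-\mu(-1)\geq\delta\}$ has $I(C)=1-\sqrt{1-\delta^2}$. We take $t=r/I(C)$ and we let $\delta\to0$, so that $\delta\sqrt t\to\sqrt{2r}$. From either starting point, $t^{-1/2}\int_0^tX_s\,ds$ converges in law to a standard Gaussian variable. Hence $P_x(L_t/t\in C)\to\bPhi(\sqrt{2r})$. The assertion on Theorem~\ref{integ} follows from the change of variable $r=tI(C)$ and Fatou's lemma.

\smallskip
(b) Let $n=2k$, $p=e^{-r/k}$, $X=\{0,1\}$, and
$$Q(0,1)=p\,,\qquad Q(0,0)=1-p\,,\qquad Q(1,0)=1\,.$$
For $p=1/2$, this chain is used in \cite{MA} for another purpose. Let $C$ consist of the uniform measure. Then
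$$
I^{\rm d}(C)=\sup_{u\in\cU}\ \frac12\ln\frac{u(1)}{(1-p)u(0)+pu(1)}=\frac12\ln\frac1p=\frac rn\,.
$$
From $0$, every visit to $1$ is preceded by a visit to $0$, so the only path with empirical measure in $C$ is $0101\cdots01$. It has probability $p^k=e^{-r}$. From $1$, the alternating path already has probability $p^{k-1}$.

\smallskip
(c) Choose $p\in(0,e^{-r})$ with $p>e^{-r}-\varepsilon$. On $X=\{1,\dots,2N\}$, the chain steps from $i$ to $i+1$ modulo $2N$, except that from $N$ it steps to $N+1$ with probability $p$ and to $1$ with probability $1-p$. We take $t=2N$ and
$$C=\big\{\mu:\mu(\{N+1,\dots,2N\})\geq\tfrac12-\delta\big\}\,,\qquad0<\delta<\tfrac12\,.$$
From any starting point, the first $2N$ steps make one full turn with probability $p$, independently of the Poisson clock. The law of large numbers for the holding times gives
$\liminf_{N\to\infty}\min_xP_x(L_t/t\in C)\geq p$.

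To bound $I(C)$ from below, let $\theta>0$, define $\theta'>0$ by $pe^{\theta'}+1-p=e^\theta$, and set
$$
u(i)=e^{\theta(i-1)/N}\,,\qquad u(N+i)=e^{\theta'(N+1-i)/N}\qquad(1\leq i\leq N)\,.
$$
The ratio $Qu/u$ equals $e^{\theta/N}$ on the first half of $X$ and $e^{-\theta'/N}$ on the second half. Therefore
$$\liminf_{N\to\infty}\,tI(C)\geq(1-2\delta)\theta'-(1+2\delta)\theta\,.$$
As $\theta\to\infty$, the difference $\theta'-\theta$ tends to $\ln(1/p)>r$. It suffices to take $\theta$ large, then $\delta$ small, then $N$ large.

\smallskip
(d) We run the kernel of (b) in continuous time, with $p$ small, and we take $C=\{\delta_0\}$. Then $I(C)=p$. For $t=r/p$, we have $P_m(L_t/t\in C)=e^{-r}/(1+p)$.

\smallskip
(e) Let $(Y_t)$ be the chain on $\{0,1\}$ which flips at rate one, and let $\ell_t$ be the time it spends at $0$ up to time $t$. We first show that
$$k(t)=E_0\Big(\frac{t-2\ell_t}{\sqrt{\ell_t}}\Big)$$
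is positive for some $t$. The variable inside is integrable, because $\ell_t$ is at least the minimum of $t$ and the first holding time. Inverting a $2\times2$ matrix, we find, for $\lambda>0$ and $q\geq0$,
$$
\int_0^\infty\lambda e^{-\lambda t}E_0\big(e^{-q\ell_t}\big)\,dt=\frac\psi{\psi+q}\,,\qquad
\psi=\frac{\lambda(\lambda+2)}{\lambda+1}\,.
$$
So, at an independent exponential time of parameter $\lambda$, the local time is exponential with parameter $\psi$. Its moments of order $-1/2$ and $1/2$ are $\sqrt{\pi\psi}$ and $\frac12\sqrt{\pi/\psi}$. Hence
$$
\int_0^\infty e^{-\lambda t}k(t)\,dt=-\frac d{d\lambda}\Big(\frac{\sqrt{\pi\psi}}\lambda\Big)-\frac{\sqrt\pi}{\lambda\sqrt\psi}
=-\frac{\sqrt{\pi\lambda}}{2(1+\lambda)^{3/2}(2+\lambda)^{1/2}}\,.
$$
This is negative and it tends to $0$ as $\lambda\to0$. If $k$ were non-positive, its Laplace transform would be non-decreasing in $\lambda$, a contradiction. We fix $t$ with $k(t)>0$.

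For $\alpha>0$ and $y\in\{0,1\}$, let
$$h_y=E_y\Big(\Phi\Big(\alpha\,\frac{t-2\ell_t}{\sqrt{\ell_t}}\Big)\Big)\,,$$
where the integrand is $1$ when $\ell_t=0$. As $\alpha\to0$, dominated convergence gives $h_0=\frac12+\alpha k(t)/\sqrt{2\pi}+o(\alpha)$. We fix $\alpha$ such that $h_0>1/2$. The integrand decreases with $\ell_t$, and $\ell_t$ is stochastically smaller under $P_1$ than under $P_0$, as one sees by merging two copies when they meet. So $h_1\geq h_0$.

Finally, let $(\xi_t)$ be an independent chain on $\{-1,1\}$ which flips at rate $N$. The pair $(Y_t,\xi_t)$ is irreducible and reversible for the uniform measure $m$. The function
$$f(y,\xi)=\sqrt N\,\xi\,1_{\{y=0\}}+\alpha(2y-1)$$
satisfies $m(f)=0$. As $N\to\infty$, the process $\sqrt N\int_0^{\cdot}\xi_s\,ds$ converges in law to a standard Brownian motion. Conditionally on $Y$, the variable $\int_0^tf(Y_s,\xi_s)\,ds$ therefore converges in law to a Gaussian variable with mean $\alpha(t-2\ell_t)$ and variance $\ell_t$. From $(y,\xi)$, the probability that it is positive tends to $h_y>1/2$. We fix $N$ large, and then $\delta>0$ small, so that the set $C=\{\mu:\mu(f)\geq\delta\}$ satisfies $P_x(L_t/t\in C)>1/2$ from all four starting points. The functional $I$ is lower semicontinuous and it vanishes only at $m$, which is not in $C$. Hence $I(C)>0$, and the proposition is proved.

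\end{document}
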